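# Max–Min Width Bounds for Differentially Private Interval Observers of Linear Systems

Claude

*Autonomous unpublished manuscript*

Abstract— **An interval observer must enclose the true trajectory with probability one, and differential privacy forces it to widen its intervals. We bound the smallest achievable width for arbitrary linear time-varying systems with box-bounded disturbances, over a finite horizon, for $\ell_1$ adjacency and privacy parameters $\epsilon\le1$, $0<\delta\le\epsilon^2/8$. The governing quantity is the root mean square error of the best noisy linear filter that is told the covariance of the disturbances, evaluated at the least favorable covariance. We construct a causal nonlinear observer whose guaranteed width exceeds this quantity by at most a polylogarithmic factor. When the adjacency radius does not exceed the measurement noise bound, no observer improves on it by more than a logarithmic factor. Linear observers with additive noise, which include input, output and two-stage perturbation, cannot match this performance: on a family of time-invariant systems, they lose a factor polynomial in the state dimension.**

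## I. Introduction

Monitoring systems for traffic, energy or markets compute their estimates from data supplied by individuals. When decisions rely on hard bounds, and the disturbances are only known to lie in given ranges, these estimates are naturally produced by interval observers [1]. Publishing them calls for a formal privacy guarantee, such as differential privacy [2].

Degue and Le Ny [3] showed that the two requirements are compatible, by feeding a linear interval observer with measurements perturbed by bounded noise. A related design uses zonotopes [4]. For disturbances with known statistics, it can be much better to add the noise between two linear filters [5], [6]. These works evaluate or optimize a chosen architecture. They leave open how narrow the intervals of an *arbitrary* private observer can be, and which architecture achieves this. Without privacy, a linear estimator is optimal in the worst case [7].

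Optimality results are available for neighboring problems. For static linear queries on unrestricted or sufficiently large databases, factorization mechanisms are optimal up to logarithmic factors [8], [9]. For small databases, nonlinear mechanisms do better [10], and nearly optimal ones are known for the mean squared error [8]. For a single integrator, the optimal error was recently determined in [11], [12]. An observer must handle hidden states, bounded disturbances, causality and the maximum error together. To our knowledge, no general characterization covers this setting.

The main contribution of this article is such a characterization, up to logarithmic factors, for finite horizons and $\epsilon\le1$, $\delta\le\epsilon^2/8$. Consider a game in which a designer picks a noisy linear filter and an opponent picks a covariance matrix for the disturbances. A linear interval observer must move first. We construct a nonlinear observer that performs as if it moved second, although the disturbances are deterministic and its guarantee holds with probability one. When the adjacency radius is at most the measurement noise bound, we prove a matching lower bound for all observers. The logarithmic factors involve only the size of the problem and $\delta$. No stability, positivity or conditioning assumption is needed.

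Several known ideas enter the construction. Our predictors use the energy inequality of the LMS filter [13], with a growing metric as in [14]. Choosing this metric is a variant of online matrix factorization [15], in which the rows to be factored must also be chosen online. Predictors are compared in the manner of Lepski [16]. A comparison is charged to the privacy budget only when it triggers an update, as in the sparse vector technique [10], [17]. Layers that are used with geometrically decreasing frequency also appear in [18]. The lower bound uses integration by parts, as fingerprinting arguments do [19].

Section II states the problem and the main result. We design the observer in Section III and prove the lower bounds in Section IV. Section V separates linear from nonlinear observers.

*Notation.* We write $|x|_p$ for the $p$-norm of a vector, $e_i$ for the standard basis vectors, $\preceq$ for the semidefinite order, $\|\cdot\|_F$ for the Frobenius norm, and $|a|_\Sigma=(a^{\mathrm T}\Sigma a)^{1/2}$. The factorization norm $\gamma_2(G)$ is the least $r$ such that $G=UR$, where the rows of $U$ have Euclidean norm at most $r$ and the columns of $R$ have Euclidean norm at most $1$. It is a norm on matrices. Taking $U=Q^{1/2}$ shows that, for $Q\succeq0$,

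$$(\theta^{\mathrm T}Ge_i)^2\le\theta^{\mathrm T}Q\theta\ \ \forall\theta,i\quad\Longrightarrow\quad\gamma_2(G)^2\le\max_jQ_{jj}.\tag{1}$$

## II. Background

### A. System Model

Consider the publicly known system

$$x_{t+1}=A_tx_t+w_t,\qquad y_t=C_tx_t+v_t,\qquad z_t=\Phi_tx_t,\tag{2}$$

on a finite horizon $0\le t\le T$. The signal $y$ is privacy-sensitive, and $z$ is to be estimated. Each component of $x_0$, $w_t$ and $v_t$ lies in a known bounded interval. The matrices are arbitrary, so (2) includes the coupled multi-agent model of [3].

Subtract the trajectory generated by the midpoints of these intervals, rescale the unknowns, and stack all signals. The model becomes

$$y=Hu\in\mathbb R^M,\qquad z=Fu\in\mathbb R^m,\qquad u\in[-1,1]^N.\tag{3}$$

The scalar outputs $z_j=f_j^{\mathrm T}u$ are numbered chronologically. Each scalar measurement has its own noise coordinate in $u$, which affects nothing else, so $M\le N$. We denote by $\bar v\ge0$ the smallest half-length of the measurement noise intervals.

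A measurement is *available* for $z_j$ if its time is not later than that of $z_j$. Let $\mathcal C_j\subset\mathbb R^M$ be the space of vectors supported on these measurements. A matrix $G$ with rows $g_j^{\mathrm T}$ is *causal* if $g_j\in\mathcal C_j$ for all $j$. Its residuals are $a_j=f_j-H^{\mathrm T}g_j$.

### B. Interval Observers and Differential Privacy

A *causal estimator* computes each $\hat z_j$ as a measurable function of the available measurements and of its internal randomness. It is an *interval observer of radius $W$* if, for every $u\in[-1,1]^N$, its output on $y=Hu$ satisfies, with probability one,

$$\hat z_j-W\le z_j\le\hat z_j+W,\qquad 1\le j\le m.$$

Any observer publishing valid intervals of width at most $2W$ gives one of this form, by taking midpoints.

We use the adjacency relation of [3]: two signals $y,\tilde y\in\mathbb R^M$ are adjacent if $|y-\tilde y|_1\le\rho$, where $\rho>0$.

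**Definition 1.** *An estimator is $(\epsilon,\delta)$-differentially private if, for all adjacent $y,\tilde y\in\mathbb R^M$ and all Borel sets $S$,*

$$\mathbb P(\hat z(y)\in S)\le e^\epsilon\,\mathbb P(\hat z(\tilde y)\in S)+\delta.$$

Privacy is thus required even for signals that violate the model. The following assumption holds throughout.

**Assumption 1.** *We have $0<\epsilon\le1$ and $0<\delta\le\epsilon^2/8$.*

### C. Problem Statement and Main Result

We want to determine $W^*$, the infimum of the radii of $(\epsilon,\delta)$-differentially private interval observers. Set $\sigma=\rho/\epsilon$, let $\mathcal E=\{\Sigma\succeq0:\Sigma_{kk}\le1,\ 1\le k\le N\}$, and define

$$\mathrm{err}(G,\Sigma)=\max\Big\{\max_j|f_j-H^{\mathrm T}g_j|_\Sigma,\ \ \sigma\gamma_2(G)\Big\},$$

$$\omega=\sup_{\Sigma\in\mathcal E}\ \min_{G\text{ causal}}\mathrm{err}(G,\Sigma),\qquad\omega_{\rm lin}=\min_{G\text{ causal}}\ \sup_{\Sigma\in\mathcal E}\mathrm{err}(G,\Sigma).\tag{4}$$

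To interpret $\omega$, suppose that $u$ is centered with covariance $\Sigma$. Consider the two-stage filter $U(Ry+\zeta)$, where $R$ has columns of norm at most one, $\zeta$ is white noise of variance $\sigma^2$, and $G=UR$ is causal. Its mean square error on $z_j$ is $|a_j|_\Sigma^2+\sigma^2|U^{\mathrm T}e_j|_2^2$. Up to a factor $\sqrt2$, the inner minimum defining $\omega$ is therefore a two-stage Kalman filtering problem of the type studied in [6], with the worst component as criterion.

We call an observer *linear* if $\hat z=Gy+\zeta$, where $G$ is causal and the law of $\zeta$ is arbitrary but does not depend on $y$. This class contains the observer of [3], as well as output perturbation and two-stage designs.

**Theorem 1.** *Let Assumption 1 hold, and let $\Lambda=\ln(Nm/\delta)$. There is a universal constant $C$ such that, for every system (2),*

$$\min\Big\{1,\frac{\bar v}{\rho}\Big\}\frac{\omega}{40\sqrt\Lambda}\ \le\ W^*\ \le\ C\Lambda^{11/2}\,\omega.\tag{5}$$

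*Every $(\epsilon,\delta)$-differentially private linear interval observer has radius at least $\omega_{\rm lin}/4$.*

For $\rho\le\bar v$, this determines $W^*$ within a factor $O(\Lambda^6)$, however large the privacy noise scale $\sigma$ is compared with $\bar v$. Since $\omega\le\omega_{\rm lin}$, our observer is also within a factor $O(\Lambda^{11/2})$ of the best linear one for every $\rho$.

*Remark 1.* If $\rho>\bar v>0$, take an integer $k\ge\rho/\bar v$. Privacy with parameters $(\rho/k,\epsilon/k,\delta/(3k^2))$ implies privacy with parameters $(\rho,\epsilon,\delta)$, by applying Definition 1 $k$ times. This substitution leaves $\omega$ unchanged and adds $\ln(3k^2)$ to $\Lambda$. Hence $\omega$ remains optimal, up to logarithmic factors, among observers that protect small variations proportionally better in this sense.

## III. Design of the Differentially Private Interval Observer

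If $\omega=0$, then $F=0$ and there is nothing to prove. We assume $\omega>0$ and set

$$d=N+M,\qquad\lambda=2\ln(3d),\qquad h=\lfloor\log_2m\rfloor+1,\qquad K=9\lambda h^{3/2}\omega.$$

We first construct a predictor that has low sensitivity and small average error on any subsequence of the outputs, revealed online. The observer then runs a hierarchy of these predictors on increasingly sparse subsequences.

### A. A Predictor for Arbitrary Subsequences

The first lemma treats a subsequence known in advance.

**Lemma 1.** *For every $S\subset\{1,\dots,m\}$, there are a causal $G$, a diagonal $D\succeq0$ with $\operatorname{tr}D\le|S|$, and $J\succeq0$ with all $J_{ii}\le1$, such that*

$$a_ja_j^{\mathrm T}\preceq\omega^2D,\qquad\sigma^2g_jg_j^{\mathrm T}\preceq\omega^2J,\qquad\forall j\in S.$$

*Proof.* The function $\sum_{j\in S}|a_j|_\Sigma^2$ is linear in $\Sigma\in\mathcal E$. It is convex in $G$ on the compact convex set of causal matrices with $\sigma\gamma_2(G)\le\omega$. By (4) and the minimax theorem, one such $G$ makes it at most $\omega^2|S|$ for all $\Sigma\in\mathcal E$.

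For $P=\sum_{j\in S}a_ja_j^{\mathrm T}$, semidefinite programming duality gives

$$\max_{\Sigma\in\mathcal E}\operatorname{tr}(\Sigma P)=\min\{\operatorname{tr}D':D'\text{ diagonal},\ D'\succeq P\}.$$

Take $D=D'/\omega^2$ for an optimal $D'$, and $J=R^{\mathrm T}R$ for an optimal factorization $G=UR$. □

These matrices can change completely when an index is added to $S$. The next lemma replaces them by nondecreasing ones, combining entropy projections with Rademacher–Menshov dyadic chaining.

Partition $\{1,\dots,d\}$ into groups. Let $\operatorname{tr}_iX$ be the sum of the diagonal entries of $X$ in group $i$, and let $\mathcal X=\{X\succeq I/d:\operatorname{tr}_iX\le2\ \forall i\}$.

**Lemma 2.** *Let $\mathcal K_1\supset\dots\supset\mathcal K_s$, with $s\le m$, be nonempty compact convex subsets of $\mathcal X$. One can choose $X_k\in\mathcal K_k$ and $\bar X_k\succeq X_k$, without knowing the sets after $\mathcal K_k$, so that $\bar X_1\preceq\dots\preceq\bar X_s$ and $\operatorname{tr}_i\bar X_s\le20\lambda^2h^2$ for all $i$.*

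*Proof.* We maintain nondecreasing weights $\pi_{k,i}$ on the groups, initially uniform with sum one. Let $Z_k=\sum_i\pi_{k,i}$, and let $\Pi_k$ be the diagonal matrix equal to $\pi_{k,i}$ on group $i$. With $\varphi(x)=x\ln x-x$, let $X_k$ minimize over $\mathcal K_k$ the function

$$R_k(X)=\operatorname{tr}\varphi(\Pi_k^{1/2}X\Pi_k^{1/2})=\operatorname{tr}\varphi(X^{1/2}\Pi_kX^{1/2}).$$

Let $k'$ be obtained from $k$ by deleting its lowest nonzero binary digit. We construct $B_k$ with $B_k^{\mathrm T}B_k=X_k$, starting from $B_0=0$. If $k'=0$, take $B_k=X_k^{1/2}$. Otherwise, put $\Pi=\Pi_{k'}$, $Y=\Pi^{1/2}X_k\Pi^{1/2}$ and $Y'=\Pi^{1/2}X_{k'}\Pi^{1/2}$. Write $B_{k'}\Pi^{1/2}=O(Y')^{1/2}$ with $O$ orthogonal, and take $B_k=OY^{1/2}\Pi^{-1/2}$. In both cases, define

$$\Delta_k=B_k-B_{k'},\qquad c_{k,i}=\operatorname{tr}_i(\Delta_k^{\mathrm T}\Delta_k)\le8,\qquad\pi_{k+1,i}=\pi_{k,i}\Big(1+\frac{c_{k,i}}{20\lambda h}\Big).$$

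Set $\bar X_k=h\sum_{l\le k}\Delta_l^{\mathrm T}\Delta_l$. This sequence is nondecreasing. Since $B_k$ is a sum of at most $h$ of the matrices $\Delta_l$, $l\le k$, we have $X_k\preceq\bar X_k$.

Suppose $k'>0$. Since $X_k\in\mathcal K_{k'}$, optimality of $X_{k'}$ gives $\operatorname{tr}[(Y-Y')\ln Y']\ge0$. Hence

$$\begin{aligned}R_{k'}(X_k)-R_{k'}(X_{k'})&\ge\operatorname{tr}[Y\ln Y-Y\ln Y'-Y+Y']\\&\ge\|Y^{1/2}-(Y')^{1/2}\|_F^2=\sum_i\pi_{k',i}c_{k,i}.\end{aligned}\tag{6}$$

For the second inequality, expand in the eigenbases of $Y$ and $Y'$, and use $x\ln(x/x')-x+x'\ge(\sqrt x-\sqrt{x'})^2$.

We now show by induction that $Z_k\le2$. Assume this for $k\le k_0$. For $X\in\mathcal X$ and $\Pi_1\preceq\Pi\preceq\Pi_{k_0}$, the matrix $X^{1/2}\Pi X^{1/2}$ has trace at most $4$ and spectrum in $[d^{-2},4]$. On this interval $|\varphi'|\le\lambda$, and $\lambda>2$. Thus $|R_k(X)|\le6\lambda$ for $k\le k_0$, and differentiation with respect to $\Pi$ gives

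$$|R_k(X)-R_l(X)|\le2\lambda(Z_k-Z_l),\qquad l\le k\le k_0.\tag{7}$$

By (7) and nestedness, $V_k=R_k(X_k)+(2\lambda+8)Z_k$ is nondecreasing up to $k_0$. Its total increase is at most $14\lambda+8\le18\lambda$. By (6), (7) and $c_{k,i}\le8$,

$$\sum_i\pi_{k,i}c_{k,i}\le V_k-V_{k'}\qquad\text{if }k'>0,\ k\le k_0.$$

If $k'=0$, the left side is at most $4\le2\lambda$. The difference $k-k'$ takes at most $h$ values. For each value, the intervals $(k',k]$ are disjoint and only one has $k'=0$. Therefore $\sum_{k\le k_0}\sum_i\pi_{k,i}c_{k,i}\le20\lambda h$, which gives $Z_{k_0+1}\le2$.

Finally, $\pi_{s+1,i}/\pi_{1,i}\le2d$, and $\ln(1+x)\ge x/2$ on $[0,1]$. So $\sum_kc_{k,i}\le40\lambda h\ln(2d)\le20\lambda^2h$, as required. □

A *predictor* receives the measurements, a training list $(j_1,r_1),\dots,(j_{k-1},r_{k-1})$ of increasing indices with real labels, and a new index $j_k>j_{k-1}$. It returns a prediction $p_k$ of $z_{j_k}$.

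**Lemma 3.** *There is a deterministic predictor such that, for fixed indices, $p_k$ is linear in the labels and in the measurements available for $z_{j_k}$. For all indices, all labels, all $s\ge1$, $y\in\mathbb R^M$ and $u\in\mathbb R^N$, it satisfies*

$$\sum_{k\le s}(p_k-f_{j_k}^{\mathrm T}u)^2\le\sum_{k<s}(r_k-f_{j_k}^{\mathrm T}u)^2+K^2\Big(s|u|_\infty^2+\frac{|y-Hu|_1^2}{\sigma^2}\Big).\tag{8}$$

*In particular, for adjacent $y,\tilde y$ and the same training list,*

$$\sum_{k\le s}(p_k-\tilde p_k)^2\le K^2\epsilon^2.\tag{9}$$

*Proof.* Split the list into epochs of lengths $1,2,4,\dots$, and restart at each epoch. Consider an epoch of length $n$, and number its indices from $1$.

Partition $\{1,\dots,d\}$ into the first $N$ coordinates and $M$ singletons. Let $\mathcal K_k$ consist of the matrices $\operatorname{diag}(D,J)\in\mathcal X$, with $D$ diagonal, that have the following property. For every $l\le k$, some $g\in\mathcal C_{j_l}$ and its residual $a=f_{j_l}-H^{\mathrm T}g$ satisfy

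$$aa^{\mathrm T}\preceq n\omega^2D,\qquad\sigma^2gg^{\mathrm T}\preceq\omega^2J.\tag{10}$$

These constraints are jointly convex in $(g,D,J)$ and bound $g$, so the sets $\mathcal K_k$ are compact, convex and nested. They are nonempty: take $\operatorname{diag}(D/n,J)+I/d$ with $D,J$ from Lemma 1.

Apply Lemma 2. Let $(g^{(k)},a^{(k)})$ satisfy (10) for the matrix $X_k$ and the index $j_k$. Let $\bar D_k$ be the diagonal part of the first diagonal block of $\bar X_k$, and let $\bar J_k$ be the second diagonal block. Set

$$\phi_k=\begin{bmatrix}a^{(k)}\\g^{(k)}\end{bmatrix},\qquad P_k=2\omega^2\operatorname{diag}(n\bar D_k,\ \sigma^{-2}\bar J_k).$$

The matrices $P_k$ are positive definite and nondecreasing, and $\phi_k^{\mathrm T}P_k^{-1}\phi_k\le1$. Define

$$p_k=g^{(k)\mathrm T}y+\phi_k^{\mathrm T}P_k^{-1}\psi_k,\qquad\psi_1=0,\qquad\psi_{k+1}=\psi_k+(r_k-p_k)\phi_k.$$

This rule is linear and uses only available measurements.

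Let $\theta$ stack $u$ and $Hu-y$, so that $f_{j_k}^{\mathrm T}u=g^{(k)\mathrm T}y+\phi_k^{\mathrm T}\theta$. The function $\Omega(\psi,P)=\psi^{\mathrm T}P^{-1}\psi-2\psi^{\mathrm T}\theta$ is nonincreasing in $P$ and at least $-\theta^{\mathrm T}P\theta$. Moreover,

$$\begin{aligned}\Omega(\psi_{k+1},P_k)-\Omega(\psi_k,P_k)&\le2(r_k-p_k)(p_k-f_{j_k}^{\mathrm T}u)+(r_k-p_k)^2\\&=(r_k-f_{j_k}^{\mathrm T}u)^2-(p_k-f_{j_k}^{\mathrm T}u)^2.\end{aligned}$$

Sum over the epoch, and let $P$ be its last matrix. The total squared prediction error exceeds the total squared label error by at most

$$\theta^{\mathrm T}P\theta\le40\lambda^2h^2\omega^2\big(n|u|_\infty^2+|y-Hu|_1^2/\sigma^2\big).$$

The first $s$ indices meet at most $h$ epochs, whose lengths sum to at most $2s$. No prediction up to $p_s$ depends on $r_s$, so we may take $r_s=f_{j_s}^{\mathrm T}u$. This proves (8). By linearity, (9) is (8) applied to the signal $y-\tilde y$, with zero labels and $u=0$. □

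The coefficient of the label errors in (8) is exactly one. This keeps errors from growing exponentially along the hierarchy.

### B. The Hierarchy of Predictors

Let $L=\lceil\log_2(56m/\delta)\rceil$ and $b=8KL$. We run $L$ copies of the predictor, each with an initially empty training list. A coin with log-odds $a$ shows heads with probability $e^a/(1+e^a)$. For $j=1,\dots,m$, proceed as follows, with fresh randomness.

1. Each predictor $\ell$ computes its prediction $p_j^\ell$ of $z_j$.
2. For $\ell=L,L-1,\dots,2$, toss a coin with log-odds $|p_j^\ell-p_j^{\ell-1}|/b-20L$, stopping at the first head. Let $\ell_j$ be its level, or $\ell_j=1$ if there is no head.
3. Draw independent fair bits $\alpha_j^1,\dots,\alpha_j^{L-1}$, and set $\alpha_j^L=0$. Let $\ell_j^+$ be the least $\ell\ge\ell_j$ with $\alpha_j^\ell=0$.
4. For each $\ell\le\ell_j^+$, compute $q_j^\ell=p_j^\ell+\zeta_j^\ell$, with independent $\zeta_j^\ell\sim\mathcal N(0,b^2)$.
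5. For each $\ell\le\ell_j^+$, append $(j,q_j^{\ell+\alpha_j^\ell})$ to the list of predictor $\ell$. Leave the other lists unchanged.

The raw estimate of $z_j$ is $q_j=q_j^{\ell_j}$. Step 5 is well defined because $\alpha_j^{\ell_j^+}=0$. Thus half of the labels of a predictor below level $L$ come, on average, from the level above it.

**Theorem 2.** *The raw estimator is causal and $(\epsilon,\delta/2)$-differentially private.*

*Proof.* Causality follows from Lemma 3. We prove privacy for the whole transcript of coins, bits and values $q_j^\ell$, which determines the training lists.

Fix adjacent signals. Along a given transcript, let $d_{j\ell}$ be the absolute difference between the two values of $p_j^\ell$. By (9),

$$d_{j\ell}\le K\epsilon,\qquad\sum_{j:\,\ell_j^+\ge\ell}d_{j\ell}^2\le K^2\epsilon^2.\tag{11}$$

Let $\beta=L/\epsilon$. Expectations below refer to the first signal. To each random draw, with conditional likelihood ratio $\mathcal R$, we assign a charge $c$ such that $\mathbb E[\mathcal R^\beta e^{-c}\mid\text{past}]\le1$.

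The fair bits have charge zero. For $q_j^\ell$, we have $\mathbb E\mathcal R^\beta=\exp(\beta(\beta+1)d_{j\ell}^2/(2b^2))$, so the charge $\beta^2d_{j\ell}^2/b^2$ suffices.

Consider a coin at level $\ell$, with log-odds $a$ and $a-x$ under the two signals. Then $|x|\le(d_{j\ell}+d_{j,\ell-1})/b$, so $t=\beta x$ satisfies $|t|\le1/4$. We charge $3t^2$ for heads and nothing for tails. If $\pi$ is the probability of heads, direct computation gives

$$\begin{aligned}\ln\mathbb E[\mathcal R^\beta e^{-c}]&=\ln\big(1+\pi(e^{t-3t^2}-1)\big)+\beta\ln\big(1+\pi(e^{-x}-1)\big)\\&\le\pi\big[e^{t-3t^2}-1+\beta(e^{-x}-1)\big].\end{aligned}$$

Use $e^w\le1+w+0.6w^2$ for $|w|\le1/2$, and $|t-3t^2|\le7|t|/4$. The bracket is at most $(-3+1.84+0.6)t^2\le0$, as required.

For each $j$ there is at most one head, and both levels that it compares are at most $\ell_j^+$. By (11), the total charge on every transcript is at most

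$$(1+6)\beta^2LK^2\epsilon^2/b^2=7L/64.$$

By successive conditioning, the likelihood ratio of the whole transcript has $\beta$-th moment at most $e^{7L/64}$. By Markov's inequality, it exceeds $e^\epsilon$ with probability at most $e^{-57L/64}\le2^{-L}\le\delta/2$. This implies the claim. □

**Theorem 3.** *If $y=Hu$ with $|u|_\infty\le1$, then $\max_j|q_j-z_j|\le320KL^3$ with probability at least $1-\delta/8$.*

*Proof.* We first show that predictor $L$ is unlikely ever to be trained. Let $\tau$ be the first $j$ with $\ell_j^+=L$, or $\tau=m$ if there is none. Define

$$\nu_\ell=\mathbb E\sum_{j\le\tau}\mathbf 1_{\{\ell_j^+\ge\ell\}},\qquad\mu_\ell=\mathbb E\sum_{j\le\tau}\mathbf 1_{\{\ell_j=\ell\}},\qquad E_\ell=\mathbb E\sum_{j\le\tau}\mathbf 1_{\{\ell_j^+\ge\ell\}}(p_j^\ell-z_j)^2,$$

and $\nu=\max_\ell2^\ell\nu_\ell$. These quantities are finite, since each prediction is one of finitely many affine functions of the Gaussian variables.

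For $j\le\tau$, predictor $L$ has an empty list, so (8) gives $|p_j^L-z_j|\le K$. Hence $E_L\le b^2\nu_L$.

Let $\ell<L$. The bit $\alpha_j^\ell$ and the noises of step $j$ are independent of the predictions at step $j$ together with the event $\{j\le\tau,\ \ell_j^+\ge\ell\}$. On this event, $\alpha_j^\ell=1$ implies $\ell_j^+\ge\ell+1$. Taking expectations in (8) therefore gives

$$E_\ell\le\tfrac12E_\ell+E_{\ell+1}+(b^2+K^2)\nu_\ell.$$

So $2^\ell E_\ell\le2^{\ell+1}E_{\ell+1}+4b^2\nu$, and

$$2^\ell E_\ell\le4b^2L\nu,\qquad1\le\ell\le L.\tag{12}$$

Now let $\ell\ge2$. If $|p_j^\ell-p_j^{\ell-1}|\le10bL$, a head at level $\ell$ has probability at most $e^{-10L}$. Otherwise, the squared errors of these two predictions sum to at least $50b^2L^2$. When $\ell_j=\ell$, they are counted in $E_\ell$ and $E_{\ell-1}$. Hence, by (12),

$$2^\ell\mu_\ell\le2^\ell\Big(me^{-10L}+\frac{E_\ell+E_{\ell-1}}{50b^2L^2}\Big)\le m2^Le^{-10L}+\frac{\nu}{4L}.$$

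If $\ell_j<\ell\le\ell_j^+$, then $\alpha_j^{\ell-1}=1$. Therefore $\nu_\ell\le\nu_{\ell-1}/2+\sum_{k\ge\ell}\mu_k$, and

$$2^\ell\nu_\ell\le2^{\ell-1}\nu_{\ell-1}+2\max_{k\ge2}2^k\mu_k.$$

Since $\nu_1\le m$, we obtain $\nu\le2m+2Lm2^Le^{-10L}+\nu/2\le3m+\nu/2$. Thus $\nu\le6m$, and predictor $L$ is trained with probability $\nu_L\le6m2^{-L}$.

A coin whose two predictions differ by more than $40bL$ shows tails with probability at most $e^{-20L}$. Each noise exceeds $20bL$ in absolute value with probability at most $e^{-20L}$. Outside an event of probability

$$6m2^{-L}+2mLe^{-20L}\le7m2^{-L}\le\delta/8,$$

none of this happens and predictor $L$ stays untrained. All coins above level $\ell_j$ showed tails, so

$$|q_j-z_j|\le K+40bL(L-1)+20bL\le40bL^2=320KL^3.\qquad\square$$

### C. Guaranteed Intervals

Let $\mathcal Z_j(y)$ be the set of values $f_j^{\mathrm T}u$ over all $u\in[-1,1]^N$ such that $Hu$ agrees with $y$ on the measurements available for $z_j$. It is a compact interval, possibly empty. Its length is at most $2K$, by (8) with $s=1$.

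The observer publishes $\hat z_j=q_j$, unless $\mathcal Z_j(y)$ is nonempty and lies at distance more than $320KL^3$ from $q_j$. In that case, it publishes the midpoint of $\mathcal Z_j(y)$. This correction does not affect the predictors.

**Theorem 4.** *This is an $(\epsilon,\delta)$-differentially private interval observer of radius $322KL^3$.*

*Proof.* Causality and the radius follow from the construction. Fix any $y\in\mathbb R^M$. If all sets $\mathcal Z_j(y)$ are empty, no correction occurs. Otherwise, let $j^*$ be the last index with $\mathcal Z_{j^*}(y)\ne\emptyset$, and let $u$ be a corresponding disturbance. Up to $j^*$, the algorithm behaves as on $Hu$, and $f_j^{\mathrm T}u\in\mathcal Z_j(y)$. After $j^*$, no correction occurs.

By Theorem 3, the published and raw estimates thus coincide with probability at least $1-\delta/8$, for every $y$. By Theorem 2, Definition 1 holds with additive term $\delta/2+(1+e^\epsilon)\delta/8\le\delta$. □

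Since $\lambda$, $h$ and $L$ are $O(\Lambda)$, this proves the upper bound in (5).

## IV. Lower Bounds

For two distributions with densities $p,\tilde p$ with respect to a common measure, let $\mathrm{Hel}^2=\int(\sqrt p-\sqrt{\tilde p})^2\le2$. The Cauchy–Schwarz inequality gives, for any square-integrable $\phi$,

$$(\mathbb E_p\phi-\mathbb E_{\tilde p}\phi)^2\le2\,\mathrm{Hel}^2\,(\mathbb E_p\phi^2+\mathbb E_{\tilde p}\phi^2).\tag{13}$$

Where $p\ge\tilde p$, we have $(\sqrt p-\sqrt{\tilde p})^2\le\max\{p-e^\epsilon\tilde p,0\}+(e^{\epsilon/2}-1)^2\tilde p$, and the symmetric bound holds elsewhere. So the output distributions of a private estimator on adjacent signals satisfy

$$\mathrm{Hel}^2\le2\delta+(e^{\epsilon/2}-1)^2\le\tfrac34\epsilon^2.\tag{14}$$

The next result requires much less accuracy than an interval observer provides.

**Theorem 5.** *Let Assumption 1 hold and $\rho\le\bar v$. Suppose that a causal $(\epsilon,\delta)$-differentially private estimator satisfies $\mathbb P(|\hat z_j-z_j|\le W)\ge2/3$ for every $j$ and every $u\in[-1,1]^N$, where $W>0$. Then $\omega\le40\sqrt\Lambda\,W$.*

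*Proof.* Fix $\Sigma\in\mathcal E$. We linearize the estimator on a Gaussian input. Let $\kappa=4\sqrt{\ln(8N/\epsilon)}\le4\sqrt\Lambda$. Draw independent vectors

$$u\sim\mathcal N(0,\Sigma/\kappa^2),\qquad\xi\sim\mathcal N(0,\rho^2I_M/\kappa^2),$$

and set $y=Hu+\xi$ and $z=Fu$. With probability at least $1-4Ne^{-\kappa^2/8}\ge15/16$, we have $|u|_\infty\le1/2$ and $|\xi|_\infty\le\rho/2$. Since $\rho\le\bar v$, the vector $\xi$ can then be absorbed in the measurement noise, and $(y,z)$ satisfies the model.

Define the bounded errors $\eta_j=W\tanh((\hat z_j-z_j)/W)$ and their mean slopes

$$s_j=\mathbb E\tanh'\big((\hat z_j-z_j)/W\big)\ge\tfrac{15}{16}\cdot\tfrac23\tanh'(1)\ge\tfrac15.$$

For deterministic $(y^0,c)$, let $\Psi_j(y^0,c)=\mathbb E[W\tanh((\hat z_j(y^0+\xi)-c)/W)]$. By Gaussian smoothing, $\Psi_j$ is smooth with bounded gradient. It depends only on $c$ and the coordinates of $y^0$ available for $z_j$. Hence

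$$\tilde g_j:=\mathbb E\nabla_{y^0}\Psi_j(Hu,z_j)=\frac{\kappa^2}{\rho^2}\mathbb E[\eta_j\xi]\in\mathcal C_j,\qquad\mathbb E\,\partial_c\Psi_j(Hu,z_j)=-s_j.$$

Let $G$ be the causal matrix with rows $g_j=\tilde g_j/s_j$. Gaussian integration by parts in $u$ gives

$$\mathbb E[\eta_ju]=\kappa^{-2}\Sigma(H^{\mathrm T}\tilde g_j-s_jf_j)=-s_j\kappa^{-2}\Sigma a_j.$$

Multiplying by $a_j^{\mathrm T}$ and using $|\eta_j|\le W$, we get $|a_j|_\Sigma\le5\kappa W$.

It remains to bound $\gamma_2(G)$. Let $Q=\mathbb E[\eta\eta^{\mathrm T}]$, and fix $\theta\in\mathbb R^m$ and a measurement $i$. Let $\xi'$ be $\xi$ with its $i$-th entry resampled independently. This does not change $z$. Conditionally on $(u,\xi,\xi')$, let $\mu$ and $\mu'$ be the means of $\theta^{\mathrm T}\eta$ for the inputs $Hu+\xi$ and $Hu+\xi'$. Let $\mathrm{Hel}$ refer to the two output distributions.

These inputs are adjacent except with probability at most $2e^{-\kappa^2/4}\le2(\epsilon/8)^4$. Using (14), and Cauchy–Schwarz on the exceptional event, we get

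$$\mathbb E[\xi_i^2\,\mathrm{Hel}^2]\le\frac{\rho^2}{\kappa^2}\Big(\frac34+\frac{2\sqrt6}{64}\Big)\epsilon^2\le\frac{\rho^2\epsilon^2}{\kappa^2}.$$

Since $\mathbb E[\xi_i\mu']=0$, inequality (13) and Cauchy–Schwarz give, for the matrix $\tilde G$ with rows $\tilde g_j$,

$$|\theta^{\mathrm T}\tilde Ge_i|=\frac{\kappa^2}{\rho^2}\big|\mathbb E[\xi_i(\mu-\mu')]\big|\le\frac{2\kappa}{\sigma}\sqrt{\theta^{\mathrm T}Q\theta}.$$

As $Q_{jj}\le W^2$, (1) yields $\sigma\gamma_2(\tilde G)\le2\kappa W$. Rescaling the rows gives $\sigma\gamma_2(G)\le10\kappa W$. Thus $\mathrm{err}(G,\Sigma)\le10\kappa W$, and $\Sigma$ was arbitrary. □

*Proof of Theorem 1.* Theorems 4 and 5 give (5) for $\rho\le\bar v$. If $\rho>\bar v>0$, apply Theorem 5 with adjacency radius $\bar v$. By (4), this replaces $\omega$ by a quantity at least $(\bar v/\rho)\omega$. If $\bar v=0$, the lower bound is trivial.

Now let $\hat z=Gy+\zeta$ be a private linear observer of radius $W$. Taking $u=0$ shows that $|\zeta_j|\le W$ almost surely. Taking $u=\pm\operatorname{sign}(a_j)$ shows that $|a_j|_1\le W$, so $|a_j|_\Sigma\le W$ for all $\Sigma\in\mathcal E$.

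Let $Q$ be the covariance of $\zeta$, and let $x=\rho\,\theta^{\mathrm T}Ge_i$. Apply (13) and (14) to the inputs $0$ and $\rho e_i$, with $\phi=\theta^{\mathrm T}(\hat z-\mathbb E\zeta)-x/2$. We get

$$x^2\le\tfrac32\epsilon^2\big(2\theta^{\mathrm T}Q\theta+x^2/2\big),\qquad\text{so}\qquad x^2\le12\epsilon^2\theta^{\mathrm T}Q\theta.$$

By (1), $\sigma\gamma_2(G)\le4W$. Hence $\omega_{\rm lin}\le4W$. □

## V. Example

We show that the order of the two optimizations in (4) matters, even for a stable time-invariant system with one sensor and one output. The phenomenon is analogous to the advantage of adaptive mechanisms on small databases [10].

Let $n$ be a power of two. Let $c_1,\dots,c_n\in\{-1,1\}$ be the Rudin–Shapiro sequence, which satisfies $|\sum_kc_ke^{\mathrm ik\vartheta}|\le\sqrt{2n}$ for all real $\vartheta$ [20]. Consider a delay line with $n$ states, initially at rest, with

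$$y_t=w_{t-1}+v_t,\qquad z_t=\sum_{k=1}^nc_kw_{t-k},\qquad|w_t|\le1,\qquad|v_t|\le1/n.$$

Here $w_t=0$ for $t<0$. Take $T=2n$ and $\rho/\epsilon=\sqrt n$. Ignoring the data gives radius $n$.

**Theorem 6.** *For this system, under Assumption 1, every $(\epsilon,\delta)$-differentially private linear interval observer has radius at least $n/16$. The observer of Theorem 4 has radius $O(n^{3/4}\ln^{11/2}(n/\delta))$.*

*Proof.* Let $\mathcal T$ be the Toeplitz matrix mapping $(w_0,\dots,w_{2n-1})$ to $(z_1,\dots,z_{2n})$. Its spectral norm is at most $\sqrt{2n}$. For $\Sigma\in\mathcal E$, it follows that $\sum_j|f_j|_\Sigma^2\le4n^2$. Hence at most $\sqrt n$ outputs have $|f_j|_\Sigma>2n^{3/4}$.

For these outputs, let $G$ apply the corresponding row of $\mathcal T$ to $(y_1,\dots,y_{2n})$, which gives $|a_j|_\Sigma\le|a_j|_1\le1$. Set the other rows to zero. The columns of $G$ have norm at most $n^{1/4}$, so $\sigma\gamma_2(G)\le n^{3/4}$. Thus $\omega\le2n^{3/4}$, and Theorem 4 gives the second claim.

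Next, let $G$ be any causal matrix. Since $\sup_{\Sigma\in\mathcal E}|a_j|_\Sigma=|a_j|_1$, to prove $\omega_{\rm lin}\ge n/4$ we may assume that $|a_j|_1\le n/2$ for all $j$. Let $\mathcal T'$ and $G'$ be the submatrices for the outputs $z_{n+1},\dots,z_{2n}$ and the measurements $y_1,\dots,y_{2n}$. Each row of $\mathcal T'$ has $n$ nonzero entries, all equal to $\pm1$, so $\operatorname{tr}(\mathcal T'^{\mathrm T}G')\ge n^2/2$. For an optimal factorization $G'=UR$, we also have

$$\operatorname{tr}(\mathcal T'^{\mathrm T}G')\le\sqrt{2n}\,\|U\|_F\|R\|_F\le2n^{3/2}\gamma_2(G).$$

Therefore $\sigma\gamma_2(G)\ge n/4$. The first claim follows from Theorem 1. □

## VI. Conclusion

For linear systems over a finite horizon, and under Assumption 1, we have constructed a private interval observer whose width is at most a polylogarithmic factor times the value of a max–min filtering problem. This is optimal up to logarithmic factors when the adjacency radius is at most the measurement noise bound. Linear architectures are limited by the corresponding min–max value, which can be polynomially larger.

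The result is a statement of fundamental limits. Its constants are large, and the observer uses the value $\omega$, for which we have not given an efficient algorithm. Unlike input perturbation, it also requires a trusted aggregator. Open questions include closing the gap in (5) when $\rho\gg\bar v$, and extending the characterization to infinite horizons.
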